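\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Perfect simulation from conservative bounds on atomic regeneration,
with application to Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Markov chain on a general state space that can be simulated but is
otherwise intractable. Lee, Doucet and {\L}atuszy\'nski showed that if the
chain jumps to a given point with probability at least $\beta$ from every
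state, with $\beta$ known, then a perfect sample from its invariant
distribution costs $\Oh(1/\beta)$ transitions. A value of $\beta$ that can be
proved valid may be exponentially smaller than the best one. We give a perfect
sampler of expected cost $\Oh(H+t\log\{2+1/(\beta t)\})$, where $t$ is a known
bound on the mixing time and $H$ is the unknown maximal mean hitting time of
the point, of which we assume only that $H\le1/\beta$. This contains their
bound. When $\beta t\le1/8$, it is optimal among black-box samplers, up to an
absolute constant, on every individual chain. For a Feynman--Kac model with
horizon $n$, forgetting constant $F$ and normalizing constant $Z$, we obtain
perfect paths at cost $\Oh(Fn^2\log(2+\bar Z/Z))$ from any known upper bound
$\bar Z$ on $Z$, and we prove a matching lower bound when $\bar Z/Z\ge n^4$.
In particular, for indicator potentials with only $F\ge8$ known, the optimal
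black-box cost is of order $Fn^3\log F$.
\end{abstract}
{\small Keywords: Artificial atom; Bernoulli factory; Hitting time; Perfect
simulation; Regeneration; Sequential Monte Carlo.}

\section{Introduction}

Let $\Pi$ be a Markov kernel on a general state space $(\X,\mathcal B(\X))$
with invariant probability measure $\pi$. Running the associated chain for a
fixed number of steps gives a draw whose law only approximates $\pi$. A
perfect simulation algorithm stops at a random time and returns a draw whose
law is $\pi$ itself. Coupling from the past \citep{PW96} and regenerative
methods \citep{AGT,MG,HR} achieve this, but efficient implementations usually
rely on monotonicity or on an explicit decomposition of $\Pi$.

\citet{LDL} dispensed with both for chains with a singleton atom. Suppose that
a point $a\in\X$ and a constant $\beta\in(0,1/2]$ are known and that
\begin{equation}\label{eq:LDL}
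\underline p:=\inf_{x\in\X}\Pi(x,\{a\})\ge\beta .
\end{equation}
Their algorithms use only a simulator of $\Pi$ and a Bernoulli factory
\citep{KO}, and return a perfect sample after at most $24/\beta$ transitions
in expectation. The cost is set by the constant that the user can prove to be
valid, however large $\underline p$ may be, and they identify the choice of
this constant as the chief limitation of the method. The difficulty arises in
their principal application, to a Feynman--Kac path measure of horizon $n$.
They add an artificial atom to a conditional Sequential Monte Carlo (SMC)
kernel and obtain a cost of $\Oh(n^2)$, provided that the weights of the atom
match the unknown normalizing constants of the model. Estimates of those
constants give a $\beta$ that is valid only with high probability, while the
obvious deterministic bounds are wrong by factors exponential in $n$.

Our main result is that a conservative $\beta$ need only be paid for
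logarithmically. We weaken \eqref{eq:LDL} to $H\le1/\beta$, where $H$ is the
maximal mean hitting time of $a$. Given also a bound $t$ on the mixing time,
we obtain a perfect sample in
\begin{equation}\label{eq:main}
\Oh\Bigl(H+t\log\Bigl(2+\frac1{\beta t}\Bigr)\Bigr)
\end{equation}
expected transitions, without knowing $H$ (Theorem~\ref{thm:main}). Under
\eqref{eq:LDL} one has $H\le1/\underline p$, and $t=\lceil1/\beta\rceil$ is
always valid, so \eqref{eq:main} contains the $\Oh(1/\beta)$ bound. When $t$
and $H$ are bounded it replaces $1/\beta$ by $\log(1/\beta)$. For
$\beta t\le1/8$, no black-box sampler improves on \eqref{eq:main} by more than
an absolute constant on any single chain (Theorem~\ref{thm:lower}).

We then turn to Feynman--Kac models satisfying the forgetting condition of
\citet{LDL} with constant $F$. We construct a kernel whose mixing time is
bounded whatever weight is given to its artificial atom. Any upper bound
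$\bar Z$ on the normalizing constant $Z$ then gives a perfect path at cost
$\Oh(Fn^2\log(2+\bar Z/Z))$, with no probability of failure
(Theorem~\ref{thm:FK}). The logarithm cannot be removed
(Theorem~\ref{thm:FKlower}). When nothing is known about $Z$ beyond what $F$
and the suprema of the potentials imply, the optimal black-box cost is cubic
in $n$, although approximate simulation has quadratic cost. Under the stronger
condition verified in two of their examples, we recover quadratic cost without
knowledge of $Z$.

Several earlier results are related. For unknown chains on a finite set of
known size, \citet{Aldous}, \citet{LW} and \citet{PW98} give samplers whose
cost is controlled by hitting or cover times. \citet{GLMP} convert a mixing
time bound into a perfect sampler with logarithmic overhead. Their bound is
the closest in form to \eqref{eq:main}, but they need a finite state space and
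the ability to compute transition probabilities. The sampler of \citet{FH}
covers geometrically ergodic chains on general spaces and has infinite
expected running time. For Feynman--Kac models, \citet{ACDR} propose a
coupling from the past algorithm without a general complexity bound. Linear
time perfect samplers exist for explicitly specified models with strong
spatial mixing \citep[see, e.g.,][]{AGPP}, a property that a bound on $F$ does
not imply.

Section~\ref{sec:clock} reduces perfect simulation to finding a coin of
sufficiently small, possibly unknown, bias. Section~\ref{sec:atom} constructs
this coin and shows that the resulting cost is optimal. Section~\ref{sec:FK}
treats Feynman--Kac path measures, and Section~\ref{sec:disc} discusses the
scope of the results. Proofs are collected in Appendix~\ref{app}.

\section{Regeneration at geometric times}\label{sec:clock}

Throughout, $(X_k)_{k\ge0}$ is a chain with kernel $\Pi$, with law $\P_x$ or
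$\P_\pi$ when started from $x$ or from $\pi$, and $\{a\}$ is a measurable
singleton. We set
\[
\sigma:=\inf\{k\ge0:X_k=a\},\qquad H:=\sup_{x}\E_x(\sigma),\qquad
d(k):=\sup_{x,y,A}|\Pi^k(x,A)-\Pi^k(y,A)| .
\]
If $H<\infty$, or if $d(k)<1$ for some $k$, then $\pi$ exists and is unique.
We use the standard facts that $d(j+k)\le d(j)d(k)$ and that, for
$f:\X\to[0,1]$, both $\sup\Pi^kf-\inf\Pi^kf$ and $\sup|\Pi^kf-\pi(f)|$ are at
most $d(k)$. A \emph{call} is one draw from $\Pi(x,\cdot)$ for some $x$. A
$p$-coin is a source of independent Bernoulli$(p)$ variables. All constants
hidden by $\Oh(\cdot)$ are absolute.

We need one Bernoulli factory. By \citet[Theorem~1]{Huber}, for known $C>1$
and $\eta\in(0,1)$ one can flip a $Cp$-coin, whenever $Cp\le1-\eta$, using at
most $9.5C/\eta$ flips of a $p$-coin in expectation. In particular, a
$2p$-coin costs at most $38$ flips when $p\le1/4$.

\subsection{Splitting the resolvent kernel}

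Suppose that we can flip an $\epsilon$-coin, where $\epsilon>0$ need not be
known. A \emph{run} from $x$ flips the coin repeatedly, makes one transition
of the chain after each tail, and stops at the first head. If $S$ is the
number of transitions, the endpoint has law $K(x,\cdot):=\P_x(X_S\in\cdot)$.
Thus $K=\sum_{k\ge0}\epsilon(1-\epsilon)^k\Pi^k$ is a resolvent of $\Pi$
\citep[see][]{MT}, and $\pi K=\pi$.

A \emph{short run} is a run that is abandoned as soon as the chain is at $a$.
It \emph{succeeds} if it is not abandoned, that is, if $S<\sigma$. Define
\[
L(x,\cdot):=\P_x(X_S\in\cdot\,,\ S<\sigma),\qquad \ell(x):=L(x,\X),\qquad
\nu:=K(a,\cdot).
\]
The strong Markov property and the lack of memory of $S$ give
\begin{equation}\label{eq:split}
K(x,\cdot)=L(x,\cdot)+\{1-\ell(x)\}\nu,\qquad
\ell(x)=\E_x\{1-(1-\epsilon)^\sigma\}\le\epsilon H .
\end{equation}
So $K$ regenerates with probability at least $3/4$ from every state when
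$\epsilon H\le1/4$, even if $\underline p=0$.

\subsection{Perfect simulation with a coin of unknown bias}

Algorithm~\ref{alg:core} is the multigamma coupler of \citet{MG} for $K$, with
the residual kernel simulated by a Bernoulli factory as in
\citet[Algorithm~5]{LDL}. The point of applying it to $K$ is that the
constants supplied to the factory no longer involve $\epsilon$.

\begin{algorithm}[H]
\caption{Perfect simulation given an $\epsilon$-coin}\label{alg:core}
\begin{enumerate}
\item Draw $J$ with $\P(J=j)=2^{-j-1}$, $j\ge0$. Draw $Y\sim\nu$ by a run from
$a$.
\item Repeat $J$ times:
\begin{enumerate}
\item Flip a $2\ell(Y)$-coin with the factory, using the success indicators of
short runs from $Y$ as $\ell(Y)$-coin flips.
\item On heads, make new short runs from $Y$ until one succeeds, and replace
$Y$ by its endpoint. On tails, replace $Y$ by a new draw from $\nu$.
\end{enumerate}
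\item Output $Y$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:core}
Suppose that $\epsilon>0$, that $\epsilon H\le1/4$, and that one flip of the
$\epsilon$-coin takes at most $\omega$ calls in expectation. Then
Algorithm~\ref{alg:core} outputs a draw from $\pi$ after at most
$(1+\omega)(2/\epsilon+40H)$ calls in expectation.
\end{prop}

If $H\le1/\beta$ for a known $\beta\in(0,1]$, the choice $\epsilon=\beta/4$
gives a cost of at most $48/\beta$, even for a periodic chain. To do better we
need a coin whose bias adapts to $H$.

\section{Perfect simulation with a conservative bound on the hitting time}
\label{sec:atom}

\subsection{A coin produced by the chain}

We assume that $\beta\in(0,1]$ and an integer $t\ge1$ are known such that
\begin{equation}\label{eq:class}
H\le1/\beta,\qquad d(t)<1/2 .
\end{equation}
An estimate of $H$ cannot simply be substituted for $1/\beta$, since it may be
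too small. However, Proposition~\ref{prop:core} constrains only the
\emph{probability} of a head, so it suffices to find an observable event whose
probability is provably of the right size. A visit of the stationary chain to
$a$ is such an event.

\begin{lem}\label{lem:q}
Let $m\ge1$ and $q_m:=\P_\pi(\sigma<m)$. If $d(m)<1$, then
\[
\frac{m}{4H+2m}\le q_m\le\frac mH\Bigl(1+\frac1{1-d(m)}\Bigr).
\]
\end{lem}

We cannot start the chain from $\pi$, but a burn-in reproduces $q_m$ to within
a constant factor once its error is less than $q_m/2$. The only role of
$\beta$ is to determine the length of this burn-in,
\begin{equation}\label{eq:s}
s:=t\Bigl\lceil\log_2\Bigl(4+\frac8{\beta t}\Bigr)\Bigr\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{Flip a coin with bias of order $1/(H+s)$}\label{alg:coin}
\begin{enumerate}
\item With probability $1-1/(14s)$, output tails.
\item Otherwise simulate a new trajectory $X_0=a,X_1,\dots,X_{2s-1}$. Output
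heads if one of $X_s,\dots,X_{2s-1}$ equals $a$, and tails if none does.
\end{enumerate}
\end{algorithm}

\subsection{Computational cost}

\begin{thm}\label{thm:main}
Under \eqref{eq:class}, Algorithm~\ref{alg:core} with the coin of
Algorithm~\ref{alg:coin} outputs a draw from $\pi$. Its expected number of
calls is at most
\[
302H+128s=\Oh\Bigl(H+t\log\Bigl(2+\frac1{\beta t}\Bigr)\Bigr).
\]
\end{thm}

The bound on $H$ may come from a minorization, or from any lower bound on the
mass of the atom.

\begin{cor}\label{cor:main}
Suppose that $d(t)<1/2$ for a known $t$.
\begin{enumerate}
\item Under \eqref{eq:LDL}, a perfect sample costs
$\Oh(1/\underline p+t\log\{2+1/(\beta t)\})$ calls in expectation. The value
$t=\lceil1/\beta\rceil$ is then always valid, and gives $\Oh(1/\beta)$.
\item If $\pi(\{a\})\ge\alpha$ for a known $\alpha>0$, a perfect sample costs
$\Oh(H+t\log(2/\alpha))$ calls in expectation, and $H\le3t/\pi(\{a\})$.
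\end{enumerate}
\end{cor}

\subsection{Optimality on every chain}

A \emph{black-box sampler} holds a collection of states, initially just $a$.
At each step it makes a call from a state that it holds, keeps the result, and
learns whether the result equals $a$. Its decisions depend only on these
answers, on the known constants and on independent randomness, and its output
is one of the states that it holds. It is \emph{perfect} for a class of
kernels, on arbitrary state spaces, if for each of them it stops almost surely
and its output has the invariant law. The samplers of \citet[Section~3]{LDL}
and of Theorem~\ref{thm:main} are of this type.

\begin{thm}\label{thm:lower}
Let $\beta t\le1/8$, and let $T$ be the number of calls made by a black-box
sampler.
\begin{enumerate}
\item If the sampler is perfect for all kernels satisfying \eqref{eq:class},
then $\E(T)\ge(H+s)/12$ for every such kernel.
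\item If it is perfect for all kernels satisfying \eqref{eq:LDL}, then
$\E(T)\ge\lfloor1/(8\beta)\rfloor$ for every kernel with
$\underline p>2\beta$.
\end{enumerate}
\end{thm}

The first part shows that Theorem~\ref{thm:main} has the right order on each
chain separately. The second shows that an additional input such as $t$ is
necessary. A sampler that is told only \eqref{eq:LDL} must pay a multiple of
$1/\beta$ even when $\underline p=1$.

\section{Application to Feynman--Kac path measures}\label{sec:FK}

\subsection{The model and its particle approximation}

Let $\mu$ be a probability measure on a space $\mathsf Z$, let
$M_2,\dots,M_n$ be Markov kernels on $\mathsf Z$, and let $G_1,\dots,G_n$ be
bounded non-negative potentials. Put $\gamma_0(1):=1$ and
\[
\gamma_p(\dd z_{1:p}):=\mu(\dd z_1)G_1(z_1)\prod_{q=2}^pM_q(z_{q-1},\dd z_q)G_q(z_q).
\]
The target is $\pi:=\gamma_n/Z$, where $Z:=\gamma_n(1)>0$. It is carried by
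$\X:=\{z_{1:n}:\prod_pG_p(z_p)>0\}$. A \emph{move} is one draw from $\mu$ or
from some $M_p(z,\cdot)$, together with an evaluation of the potential at the
result. Define $h_{q,q}:=G_q$ and $h_{p,q}:=G_p\cdot M_{p+1}h_{p+1,q}$ for
$p<q$. We assume that constants $F$ and $\bar Z$ are known such that
\begin{equation}\label{eq:F}
\sup_z h_{p,q}(z)\le F\,\frac{\gamma_q(1)}{\gamma_{p-1}(1)}
\quad(1\le p\le q\le n),\qquad Z\le\bar Z .
\end{equation}
The first inequality says that $F$ bounds the forgetting constant of
\citet[Section~5.3]{LDL}. It forces $F\ge1$.

The SMC algorithm with $N$ particles draws $\zeta_1^1,\dots,\zeta_1^N$
independently from $\mu$. For $p\ge2$, each $\zeta_p^i$ independently selects
a parent in generation $p-1$ with probability proportional to $G_{p-1}$, and
moves from it according to $M_p$. Let
\[
W_p:=\prod_{q=1}^p\frac1N\sum_{i=1}^NG_q(\zeta_q^i),\qquad W:=W_n,
\]
and let $X$ be the ancestral line of a final particle selected with
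probability proportional to $G_n$. If all the potentials in some generation
vanish, the algorithm stops with $W=0$ and $X$ arbitrary. In conditional SMC
with reference path $x\in\X$, the first particle is made to follow $x$ and the
others are generated as before. Write $\mathsf E$ and $\bar{\mathsf E}_x$ for
the two expectations. The change of measure of \citet{ADH}, also given in
\citet[Section~5.3]{LDL}, states that for measurable $\varphi\ge0$,
\begin{equation}\label{eq:ADH}
\mathsf E\{W\varphi(X,W)\}=\int_\X\gamma_n(\dd x)\,\bar{\mathsf E}_x\{\varphi(x,W)\}.
\end{equation}
In particular $\mathsf E(W)=Z$. Bounds of the following kind are due to
\citet{ALV} and \citet{LDM}; we include a short proof.

\begin{lem}\label{lem:moments}
If \eqref{eq:F} holds and $N\ge2Fn$, then $\bar{\mathsf E}_x(W)\le2Z$ for all
$x\in\X$, and $\mathsf E(W^2)\le2Z^2$.
\end{lem}

\subsection{An artificial atom of arbitrary weight}

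Following \citet{BK}, we adjoin a point $a$ to $\X$. For $c>0$ let
$\pi_c:=(\gamma_n+c\delta_a)/(Z+c)$. The kernel $\Pi_c$ of
Algorithm~\ref{alg:kernel} is a conditional importance resampling step in the
sense of \citet{ADH}, in which two entire particle systems compete with the
atom. The weight $c$ takes no part in the resampling within either system.

\begin{algorithm}[H]
\caption{Sample from $\Pi_c(x,\cdot)$, for $x\in\X\cup\{a\}$}\label{alg:kernel}
\begin{enumerate}
\item If $x=a$, obtain $(X^1,W^1)$ by SMC. Otherwise set $X^1=x$ and obtain
$W^1$ by conditional SMC with reference path $x$.
\item Independently obtain $(X^2,W^2)$ by SMC.
\item Output $X^1$, $X^2$ or $a$ with probabilities proportional to $W^1$,
$W^2$ and $2c$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:kernel}
Suppose that \eqref{eq:F} holds and $N\ge2Fn$. For every $c>0$, the kernel
$\Pi_c$ leaves $\pi_c$ invariant and satisfies
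\[
\Pi_c(x,\cdot)\ge\frac{\gamma_n+2c\delta_a}{4Z+2c},\qquad x\in\X\cup\{a\}.
\]
Consequently it has $d(3)<1/2$ and $H\le1+2Z/c$.
\end{prop}

Thus \eqref{eq:class} holds for every $c$, with $t=3$ and
$\beta=c/(2\bar Z+c)$. We may therefore choose $c$ by a pilot simulation,
since a poor choice affects only the running time.

\begin{algorithm}[H]
\caption{Perfect simulation from a Feynman--Kac path measure}\label{alg:FK}
\begin{enumerate}
\item Set $N=\lceil2Fn\rceil$ and $c_j=(15/16)^j\bar Z$.
\item For $j=0,1,\dots$, run SMC afresh. At the first $j$ for which
$W\ge c_j$, set $c=c_j$.
\item Apply the sampler of Theorem~\ref{thm:main} to $\Pi_c$, with $t=3$ and
$\beta=c/(2\bar Z+c)$, independently until it returns a point of $\X$. Output
that point.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:FK}
Under \eqref{eq:F}, Algorithm~\ref{alg:FK} outputs a draw from $\pi$ after
$\Oh(Fn^2\log(2+\bar Z/Z))$ moves in expectation.
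\end{thm}

For comparison, \citet[Propositions~8 and~9]{LDL} assume constants $\psi_p$
within a factor $E$ of the ratios $\gamma_p(1)/\gamma_{p-1}(1)$. Their bounds
then prescribe a number of particles of order $FE^nn$, so that each transition
costs order $FE^nn^2$. With the same information we can take
$\bar Z=E^n\prod_p\psi_p\le E^{2n}Z$, and the total cost is
\[
\Oh\bigl(Fn^2(1+n\log E)\bigr).
\]
If no such constants are available, but the potentials are normalized so that
$\sup G_p=1$, then \eqref{eq:F} with $p=q$ gives $F^{-n}\le Z\le1$. Taking
$\bar Z=1$ gives a cost of $\Oh(Fn^3\log(2F))$.

\subsection{A matching lower bound}

In this setting a black-box sampler grows a genealogy. Each move creates
either a particle of generation $1$ from $\mu$, or a child of an existing
particle of generation $p-1$ from $M_p$. The sampler learns only the potential
of each new particle, and it outputs the ancestral line of a particle of
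generation $n$. This covers Algorithm~\ref{alg:FK} and the scheme of
\citet[Section~5]{LDL}, including any SMC runs used to tune them.

\begin{thm}\label{thm:FKlower}
Let $F\ge8$, $n\ge4$, $Z=(2/F)^n$ and $n^4Z\le\bar Z\le1$. Consider the class
of models with $\{0,1\}$-valued potentials, forgetting constant at most $F$
and normalizing constant at most $\bar Z$. It contains a model with
normalizing constant $Z$ on which every black-box sampler that is perfect for
the class makes at least
\[
\frac1{800}\,Fn^2\log(\bar Z/Z)
\]
moves in expectation.
\end{thm}

The value $\bar Z=1$ is always admissible, since $4^n\ge n^4$. For indicator
potentials with only $F\ge8$ known, Theorems~\ref{thm:FK}
and~\ref{thm:FKlower} therefore show that the optimal worst-case cost is of
order $Fn^3\log F$. In particular, no black-box tuning procedure yields an
exact $\Oh(n^2)$ algorithm from a bound on $F$ alone. By contrast, iterated
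conditional SMC attains total variation error $\delta$ in
$\Oh(Fn^2\log(2/\delta))$ moves \citep{ALV}.

\subsection{Quadratic cost under a stronger condition}

The proof of Theorem~\ref{thm:FKlower} relies on live particles whose
prospects are far worse than average, which \eqref{eq:F} permits. Suppose
instead that for a known $A$ and all $1\le p\le q\le n$,
\begin{equation}\label{eq:A}
\sup_zh_{p,q}(z)\le A\,M_ph_{p,q}(z')\quad\text{whenever }G_{p-1}(z')>0,
\end{equation}
where $M_1(z',\cdot):=\mu$ and $G_0:=1$. Integrating against $\gamma_{p-1}$
gives the first part of \eqref{eq:F} with $F=A$. The condition checked in
\citet[Sections~7.1 and~7.2]{LDL} implies \eqref{eq:A} with the same constant.
Indeed, it bounds the product of $\sup G_p/M_pG_p(z')$ and a ratio of
transition kernels, and that ratio bounds the ratio of any two values of
$M_{p+1}h_{p+1,q}$ on $\{G_p>0\}$. Under \eqref{eq:A} a single SMC run
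supplies the coin for Algorithm~\ref{alg:core}, with no burn-in.

\begin{prop}\label{prop:A}
Suppose that \eqref{eq:A} holds and $\sup G_p=1$ for all $p$. There is a
black-box sampler, requiring no other information about the model, that
outputs a draw from $\pi$ after $\Oh(An^2\log(2A))$ moves in expectation.
\end{prop}

\section{Discussion}\label{sec:disc}

The constant $\beta$ in \eqref{eq:LDL} certifies two things: that the chain
mixes, and that the atom is not too hard to reach.
Theorems~\ref{thm:main} and~\ref{thm:lower} show that these have different
prices. A loose bound on the mixing time is paid for essentially linearly, and
a loose bound on the hitting time only logarithmically. This suits artificial
atoms, whose mass depends on an unknown normalizing constant even when the
mixing time does not.

We have not optimized the numerical constants. They are larger than those of
\citet{LDL}, whose bound remains the better one when a value of $\beta$ close
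to $\underline p$ is known and $H$ is comparable to $1/\underline p$. The
lower bounds concern black-box samplers, and do not restrict algorithms that
evaluate transition densities or use the structure of the state space.
Finally, when $\bar Z/Z<n^4$ the logarithm in Theorem~\ref{thm:FK} is
$\Oh(\log n)$, and we do not know whether it is necessary in that range.

\appendix
\section{Proofs}\label{app}

We repeatedly use Wald's identity in the following form. If the decision to
start each of a sequence of tasks depends only on the past, and each task has
conditional expected cost at most $C$, then the expected total cost is at most
$C$ times the expected number of tasks.

\subsection{Proof for Section~\ref{sec:clock}}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
By \eqref{eq:split}, $\ell\le1/4$, so the factory is valid at every state. One
pass through step~2 therefore applies the Markov kernel
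\[
R(y,\cdot):=2L(y,\cdot)+\{1-2\ell(y)\}\nu ,
\]
and \eqref{eq:split} reads $K(y,\cdot)=\frac12\nu+\frac12R(y,\cdot)$. Since
$\pi K=\pi$, we have $\pi=\frac12\nu+\frac12\pi R$. Iterating gives
$\pi=\sum_{j\ge0}2^{-j-1}\nu R^j$, which is the law of the output.

A run makes $S+1$ flips and $S$ transitions, so it costs at most
$(1+\omega)/\epsilon$ calls in expectation. A short run makes at most $\sigma$
of each, so it costs at most $(1+\omega)H$. In one pass from $y$, the factory
uses at most $38$ short runs in expectation. Step~2(b) uses at most one run,
and $2\ell(y)/\ell(y)=2$ short runs in expectation, or none if $\ell(y)=0$.
Since $\E(J)=1$, the algorithm makes at most $2$ runs and $40$ short runs in
expectation.
\end{proof}

\subsection{Proofs for Section~\ref{sec:atom}}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
Let $I_k$ be the indicator that $X_j=a$ for some $j$ with $km\le j<(k+1)m$.
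For the lower bound we may assume $H<\infty$. Put
$k_0:=\lfloor2H/m\rfloor+1$. By Markov's inequality and stationarity,
\[
\tfrac12\le\P_\pi(\sigma<k_0m)\le\sum_{k<k_0}\E_\pi(I_k)\le(2H/m+1)q_m .
\]

For the upper bound let $f(x):=\P_x(\sigma<m)$, so that $\pi(f)=q_m$. The
series $g:=\sum_{k\ge0}(\Pi^{km}f-q_m)$ converges uniformly and satisfies
\[
g-\Pi^mg=f-q_m,\qquad \sup g-\inf g\le\frac1{1-d(m)} .
\]
Let $\mathcal F_k$ be generated by $X_0,\dots,X_{km}$. For an integer $r\ge1$,
$\tau:=\min\{\lfloor\sigma/m\rfloor+1,r\}$ is a bounded
$(\mathcal F_k)$-stopping time, and $\sum_{k<\tau}I_k\le1$. Since
$\E_x(I_k\mid\mathcal F_k)=f(X_{km})$, optional stopping gives
\[
1-q_m\E_x(\tau)\ge\E_x\sum_{k<\tau}\{f(X_{km})-q_m\}
=g(x)-\E_x\{g(X_{\tau m})\}\ge-\frac1{1-d(m)} .
\]
Letting $r\to\infty$ yields $q_m\E_x(\sigma)/m\le1+1/\{1-d(m)\}$. Take the
supremum over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
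Let $f(x):=\P_x(\sigma<s)$. The coin of Algorithm~\ref{alg:coin} has bias
$\epsilon=\Pi^sf(a)/(14s)$. Since $H/s\le1/(\beta t)$, \eqref{eq:s} and
Lemma~\ref{lem:q} give
\[
|\Pi^sf(a)-q_s|\le d(s)\le2^{-s/t}\le\frac1{4+8H/s}\le\frac{q_s}2 .
\]
In particular $d(s)\le1/4$, so the lemma also gives $q_sH\le7s/3$. Hence
\[
\epsilon H\le\frac{3q_sH}{28s}\le\frac14,\qquad
\epsilon\ge\frac{q_s}{28s}\ge\frac1{112H+56s}.
\]
One flip takes at most $2s/(14s)=1/7$ calls in expectation. By
Proposition~\ref{prop:core} the output has law $\pi$, and the expected number
of calls is at most $\frac87(264H+112s)\le302H+128s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Under \eqref{eq:LDL} we have $H\le1/\underline p\le1/\beta$ and
$d(k)\le(1-\beta)^k$, so $d(\lceil1/\beta\rceil)\le e^{-1}$. For the second
part, $q_t\ge\pi(\{a\})$, so Lemma~\ref{lem:q} with $m=t$ gives
$H\le3t/\pi(\{a\})$. Apply Theorem~\ref{thm:main} with $\beta=\alpha/(3t)$.
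\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\Pi$ satisfying \eqref{eq:class}. We compare it with two kinds of
perturbed kernel.

\emph{Adding a trap.} This is a quantitative version of the familiar argument
that stationarity cannot be detected without prior information
\citep[cf.][]{AGT}. Adjoin a point $b$ to $\X$. For
$1-2^{-1/t}<\theta\le3/4$, define
\[
\Pi'(x,\cdot):=(1-\theta)\Pi(x,\cdot)+\theta\delta_b\quad(x\in\X),\qquad
\Pi'(b,\cdot):=2\beta\delta_a+(1-2\beta)\delta_b .
\]
Every state leads to $b$ with probability at least $\theta$, so $\Pi'$ has
$d(t)\le(1-\theta)^t<1/2$. Since $\theta\ge1/(2t)$, its maximal mean hitting
time of $a$ is at most $1/\theta+1/(2\beta)\le1/\beta$. Thus $\Pi'$ satisfies
\eqref{eq:class}. Its invariant law gives $\X$ the mass
$2\beta/(\theta+2\beta)\le4\beta t$.

Realize each call to $\Pi'$ from $\X$ as a call to $\Pi$ whose result is
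independently replaced by $b$ with probability $\theta$. With probability
$\E\{(1-\theta)^T\}$, where $T$ refers to the execution on $\Pi$, the sampler
stops before any replacement and so outputs a point of $\X$. By exactness this
probability is at most $4\beta t$. Letting $\theta\downarrow1-2^{-1/t}$ and
using Jensen's inequality gives $2^{-\E(T)/t}\le4\beta t$. Hence
\begin{equation}\label{eq:trap}
\E(T)\ge u:=t\log_2\frac1{4\beta t}\ge t .
\end{equation}

\emph{Adding a hidden flag.} For $r\in(0,1)$ let $\Pi_r$ be the following
kernel on $\{a\}\cup((\X\setminus\{a\})\times\{0,1\})$. The position moves
according to $\Pi$. The point $a$ has flag $1$, and on each transition to a
position other than $a$ the flag is multiplied by an independent
Bernoulli$(r)$ variable. This kernel has the same $H$ as $\Pi$. If the last
Bernoulli variable is $0$, the flag is determined by the position, so the
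coefficient $d(t)$ of $\Pi_r$ is at most $(1-r)d(t)+r$. Therefore $\Pi_r$
satisfies \eqref{eq:class} for all sufficiently small $r$.

Call the number of transitions since the last visit to $a$ the \emph{age} of a
state. Given all the positions, a state of age $j$ has flag $1$ with
probability $r^j$. If the initial position has law $\pi$, then for $j\le k$
the age at time $k$ is at least $j$ with probability $\P_\pi(\sigma\ge j)$, by
stationarity. Letting $k\to\infty$, the invariant law of $\Pi_r$ gives flag
$1$ the probability $\E_\pi(r^\sigma)$.

The sampler does not see the flags, so its decisions have the same law under
$\Pi_r$ as under $\Pi$. Let $\kappa$ be the age of its output along the
sequence of calls that produced it. Then $\kappa\le T$, and the output has
flag $1$ with probability $\E(r^\kappa)$. By exactness
$\E(r^\kappa)=\E_\pi(r^\sigma)$ for all small $r$. The two power series
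coincide, so $\kappa$ and $\sigma$ have the same law, and
$\E(T)\ge\E_\pi(\sigma)$.

\emph{Conclusion.} The function $h(x):=\E_x(\sigma)$ satisfies
$h\le t+\Pi^th\le t+\pi(h)+H/2$. So $H\le2t+2\E_\pi(\sigma)\le4\E(T)$. Also
$4+8/(\beta t)\le34/(4\beta t)$, whence $s\le u+7t\le8\E(T)$. This proves the
first part.

For the second part, let $\underline p>2\beta$ and add a trap with
$\lfloor1/(8\beta)\rfloor$ in place of $t$. Since $1-2^{-1/t}\le1/2$, the
kernel $\Pi'$ satisfies \eqref{eq:LDL} when $\theta$ is close enough to
$1-2^{-1/t}$. The derivation of \eqref{eq:trap} used only that the sampler is
perfect for $\Pi$ and $\Pi'$, so it applies unchanged.
\end{proof}

\subsection{Proofs for Section~\ref{sec:FK}}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $W_0:=1$ and $u_p:=\bar{\mathsf E}_x(W_p)/\gamma_p(1)$. Fix $q\le n$ and
define
\begin{equation}\label{eq:V}
V_0:=\gamma_q(1),\qquad
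V_p:=W_{p-1}\frac1N\sum_{i=1}^Nh_{p,q}(\zeta_p^i)\quad(1\le p\le q),
\end{equation}
so that $V_q=W_q$. For a particle that is not forced to follow $x$, the
conditional mean of $W_{p-1}h_{p,q}(\zeta^i_p)$ given the earlier generations
is $V_{p-1}$. Bounding the remaining term by \eqref{eq:F} gives
\[
\bar{\mathsf E}_x(V_p)\le\bar{\mathsf E}_x(V_{p-1})+\frac FN\,\gamma_q(1)\,u_{p-1}.
\]
Summing, $u_q\le1+(F/N)\sum_{p=0}^{q-1}u_p$. By induction
$u_q\le(1+F/N)^q\le e^{1/2}<2$. The second claim follows from \eqref{eq:ADH}
with $\varphi(x,w)=w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $Q$ be the law of $(X,W)$ under SMC. Integrate the starting point of
Algorithm~\ref{alg:kernel} against $\gamma_n+c\delta_a$. By \eqref{eq:ADH},
the resulting measure for $(X^1,W^1,X^2,W^2)$ has density $w^1+c$ with respect
to $Q\otimes Q$. Step~3 is symmetric in the two pairs, so the measure of the
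output is unchanged if this density is replaced by $(w^1+w^2+2c)/2$. That
measure is therefore
\[
\frac12\int(w^1\delta_{x^1}+w^2\delta_{x^2}+2c\delta_a)\,\dd(Q\otimes Q)
=\gamma_n+c\delta_a ,
\]
which proves invariance.

From any starting point, $W^1$ has mean at most $2Z$. For $B\subseteq\X$,
apply \eqref{eq:ADH} to the second pair, and then Jensen's inequality and
Lemma~\ref{lem:moments}:
\[
\Pi_c(x,B)\ge\E\Bigl\{\frac{W^2\,\mathbb I(X^2\in B)}{W^1+W^2+2c}\Bigr\}
=\int_B\gamma_n(\dd y)\,\E\,\bar{\mathsf E}_y\Bigl(\frac1{W^1+W+2c}\Bigr)
\ge\frac{\gamma_n(B)}{4Z+2c}.
\]
Jensen's inequality also gives $\Pi_c(x,\{a\})\ge2c/(4Z+2c)$, and hence
$H\le1+2Z/c$. The minorizing measure has mass at least $1/4$, so
$d(3)\le27/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FK}]
Write $\Lambda:=\log(2+\bar Z/Z)\ge1$. We first analyse the pilot. By
Lemma~\ref{lem:moments}, the Paley--Zygmund inequality gives
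$\P(W\ge Z/2)\ge1/8$, and Markov's inequality gives $\P(W\ge w)\le2Z^2/w^2$.
Let $j_0$ be the first index with $c_{j_0}\le Z/2$. Then $j_0=\Oh(\Lambda)$
and $c_{j_0}>15Z/32$. The pilot reaches index $j_0+i$ with probability at most
$(7/8)^i$. It therefore uses $\Oh(\Lambda)$ SMC runs in expectation, and
\[
\E(Z/c)\le\frac{32}{15}\sum_{i\ge0}\Bigl(\frac78\cdot\frac{16}{15}\Bigr)^i=32,
\qquad
\E(c/Z)\le1+\sum_{j:c_j>Z}\frac{2Z}{c_j}\le33 .
\]

Now condition on $c$. By Proposition~\ref{prop:kernel} and $Z\le\bar Z$, the
kernel $\Pi_c$ satisfies \eqref{eq:class} with the stated $t$ and $\beta$.
Step~3 thus produces independent draws from $\pi_c$. The first one in $\X$ has
law $\pi$, and the expected number of draws is $1+c/Z$. Since
$2+\bar Z/c\le(2+\bar Z/Z)(1+Z/c)$, Theorem~\ref{thm:main} bounds the expected
number of calls for each draw by
\[
\Oh\bigl(1+Z/c+\log(2+\bar Z/c)\bigr)=\Oh(\Lambda+Z/c).
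\]
Finally $\E\{(1+c/Z)(\Lambda+Z/c)\}\le34\Lambda+33$, and each call or pilot
run takes at most $2Nn=\Oh(Fn^2)$ moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FKlower}]
We construct two models that a sampler can hardly distinguish, although their
targets are very different. Put
\[
\lambda:=2/F\le1/4,\qquad m:=\lfloor n/2\rfloor,\qquad
D:=(\bar Z/Z)^{1/2}\ge n^2,\qquad \lambda':=\lambda D^{1/(n-m)} .
\]
Since $D\le\lambda^{-n/2}$, we have $\lambda\le\lambda'\le1$. Let
$v_p:=(1-p/m)^2$ for $0\le p\le m$, and $\theta_p:=1-v_p/v_{p-1}\in(0,1]$ for
$1\le p\le m$. Then
\begin{equation}\label{eq:theta}
\theta_p\le\frac2{m-p+1},\qquad v_{p-1}\theta_p^2\le\frac4{m^2}.
\end{equation}

Both models have $\mathsf Z=\{\mathsf g,\mathsf b,\dagger\}$ and
$G_p=\mathbb I_{\{\mathsf g,\mathsf b\}}$. The state $\dagger$ is absorbing.
The state $\mathsf b$ moves to $\mathsf b$ with probability $\lambda$, and
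otherwise to $\dagger$. The probabilities that $M_p(\mathsf g,\cdot)$ gives to
$(\mathsf g,\mathsf b,\dagger)$ are
\[
\begin{array}{c|cc}
 & 1\le p\le m & m<p\le n\\ \hline
\text{model }0 & (\lambda(1-\theta_p),\ \lambda\theta_p,\ 1-\lambda)
 & (\lambda,\ 0,\ 1-\lambda)\\
\text{model }1 & (\lambda(1+\theta_p),\ \lambda\theta_p,\ 1-\lambda-2\lambda\theta_p)
 & (\lambda',\ 0,\ 1-\lambda')
\end{array}
\]
and $\mu:=M_1(\mathsf g,\cdot)$. We regard generation $1$ as the offspring of
a root in state $\mathsf g$.

\emph{Both models belong to the class.} In model $0$, every child of a live
particle is alive with probability $\lambda$. So $\gamma_p(1)=\lambda^p$, the
normalizing constant is $Z$, and the forgetting constant is $1/\lambda$. Since
$\theta_m=1$, the target path ends in $\mathsf b$ almost surely.

In model $1$ let $g_p$ and $b_p$ be the masses that $\gamma_p$ gives to paths
ending in $\mathsf g$ and in $\mathsf b$, with $g_0=1$ and $b_0=0$. For
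$p\le m$,
\[
g_p=\lambda(1+\theta_p)g_{p-1},\qquad b_p=\lambda(b_{p-1}+\theta_pg_{p-1}),
\]
while $g_p=\lambda'g_{p-1}$ and $b_p=\lambda b_{p-1}$ for $p>m$. By induction
$b_p\le g_p$ for all $p$, and $b_n\le g_n/D$. The target path therefore ends
in $\mathsf b$ with probability at most $1/D$. Every live particle has a live
child with probability at least $\lambda$, so
$h_{p,q}(\mathsf g)\ge\lambda^{q-p}=h_{p,q}(\mathsf b)$. Also
$g_p\ge\lambda g_{p-1}\ge\lambda\gamma_{p-1}(1)/2$. Thus
\[
\gamma_q(1)\ge g_p\,h_{p,q}(\mathsf g)\ge F^{-1}\gamma_{p-1}(1)\sup_zh_{p,q}(z),
\]
and the forgetting constant is at most $F$. Finally, by \eqref{eq:theta},
\[
\gamma_n(1)\le2g_n\le2D\lambda^n\prod_{k=1}^m\Bigl(1+\frac2k\Bigr)
=(m+1)(m+2)DZ\le n^2DZ\le\bar Z .
\]

\emph{Information gained by one move.} The two models differ only in moves
from $\mathsf g$. For such a move into generation $p\le m$, the
Kullback--Leibler divergence of model $0$ from model $1$ is at most the
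corresponding $\chi^2$ divergence, which is
\[
\frac{(2\lambda\theta_p)^2}{\lambda(1+\theta_p)}
+\frac{(2\lambda\theta_p)^2}{1-\lambda-2\lambda\theta_p}\le8\lambda\theta_p^2 .
\]
Model $0$ can be realized by deciding independently, for each child, whether
it is alive and whether it changes from $\mathsf g$ to $\mathsf b$. The
sampler observes only decisions of the first kind. Given everything it has
observed, a live particle of generation $p-1$ is therefore in state
$\mathsf g$ with probability $v_{p-1}$ if $p\le m$, and with probability $0$
if $p>m$. By \eqref{eq:theta}, whichever move the sampler chooses has
conditional expected divergence at most $32\lambda/m^2$ under model $0$.

\emph{Change of measure.} The last step is standard in sequential analysis
\citep[see, e.g.,][]{KCG}. Let $T$ be the number of moves. Let $\P_0^k$ and
$\P_1^k$ be the joint laws, in the two models, of the auxiliary randomness and
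the states produced by the first $\min\{T,k\}$ moves. By the chain rule,
\[
{\rm KL}(\P_0^k\,\|\,\P_1^k)\le32\lambda\,\E_0(T)/m^2 .
\]
Let $B_k$ be the event that $T\le k$ and the output ends in $\mathsf b$. By
exactness, $\rho_k:=\P_0^k(B_k)\to1$ and $\P_1^k(B_k)\le1/D$. The data
processing inequality gives
\[
{\rm KL}(\P_0^k\,\|\,\P_1^k)\ge\rho_k\log(\rho_kD)+(1-\rho_k)\log(1-\rho_k)
\longrightarrow\log D .
\]
Hence $\E_0(T)\ge Fm^2\log(\bar Z/Z)/128$, and the result follows from
$m\ge2n/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Take $N=\lceil8An\log(2A)\rceil\ge2An$, and recall that $A^{-n}\le Z\le1$. We
first show that
\begin{equation}\label{eq:neg}
\mathsf E\bigl(1/\max\{W,A^{-n}\}\bigr)\le2/Z .
\end{equation}
Consider \eqref{eq:V} for unconditional SMC with $q=n$, so that $V_0=Z$ and
$V_n=W$. Given the earlier generations and $V_{p-1}>0$, the ratio
$U_p:=V_p/V_{p-1}$ is an average of $N$ independent variables of mean one,
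which lie in $[0,A]$ by \eqref{eq:A}. By the Chernoff bound, the conditional
probability that $U_p<1/2$ is at most $e^{-N/(8A)}\le(2A)^{-n}$. For all
$y>0$,
\[
y^{-1}\mathbb I(y\ge1/2)\le2-y+2(1-y)^2,
\]
so the conditional mean of $U_p^{-1}\mathbb I(U_p\ge1/2)$ is at most $1+2A/N$.
Let $B$ be the event that $U_p\ge1/2$ for all $p$. Then
\[
\P(B^c)\le n(2A)^{-n}\le\frac{A^{-n}}2,\qquad
\mathsf E(W^{-1};B)\le\frac{(1+2A/N)^n}Z\le\frac3{2Z},
\]
and \eqref{eq:neg} follows because $Z\le1$.

The sampler sets $c:=\max\{W,A^{-n}\}$ from one pilot run, so that
$\E(c/Z)\le2$ and $\E(Z/c)\le2$. It then applies Algorithm~\ref{alg:core} to
$\Pi_c$ until the output lies in $\X$. To flip the coin, it runs SMC afresh
and returns heads with probability $c/\{20(c+W)\}$. Given $c\ge A^{-n}$,
Jensen's inequality and \eqref{eq:neg} show that the bias satisfies
\[
\frac c{c+Z}\le20\epsilon\le\min\{1,2c/Z\}.
\]
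Since $H\le1+2Z/c$ by Proposition~\ref{prop:kernel}, we have
$\epsilon H\le1/4$. By Proposition~\ref{prop:core}, each application returns a
draw from $\pi_c$ after $\Oh(1+Z/c)$ SMC or conditional SMC runs in
expectation. The output therefore has law $\pi$. The expected total number of
runs is $\Oh(\E\{(1+c/Z)(1+Z/c)\})=\Oh(1)$, and each takes at most $Nn$ moves.
\end{proof}

\end{document}
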